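\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Variance-corrected post-sampling reweighting and its minimax error for well-conditioned log-concave modes}
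\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once the modes of a distribution on $\R^d$ have been sampled separately, how well can their weights be recovered without any new evaluation of the energy? We consider separated, strongly log-concave modes with a fixed condition number, in large dimension, with $N$ independent samples per mode and $d^{25}\le N\le \exp(d^{1/3})$. We prove that the minimax error on the log-weights is of order $d(\ln d/\ln N)^3$. It is attained by adding half an empirical variance to the free energy estimate of Monmarch\'e's reweighting scheme, used with a suitable (computationally inefficient) density estimator fitted on separate samples. Without this term, the estimate has a worst-case bias of order at least $d(\ln d/\ln N)^2$ for every density estimator fitted in this way. The lower bounds hold even if all derivatives of the energy are recorded at the samples. The upper bound rests on a dimension-free inequality: between two such log-concave measures, the relative entropy equals half the variance of the log-density ratio, up to a multiple of the squared Wasserstein distance.
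\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Weighing the modes of a distribution.} A local MCMC sampler applied to a multimodal target typically explores each mode well but rarely moves between modes, so that their relative weights are wrong. Monmarch\'e~\cite{Mon} proposed to repair the weights afterwards, using only the samples and their energies. For separated modes, his variational scheme reduces to a formula. Fit a density $\nu_j$ to the samples of mode $j$, let $W_j$ be the average over samples of the energy plus $\ln\nu_j$, and give this mode a weight proportional to $e^{-W_j}$.

The question behind~\cite{Mon} is how much can be extracted from a finished simulation, and high dimension is named there as the main remaining issue. The analysis in~\cite{Mon} takes the densities as known, or leaves their estimation error as a term of the bound. It therefore does not tell what the best possible error is, nor whether the variational formula reaches it.

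\paragraph{Our approach.} We answer both questions when the energy of each mode has its Hessian between $I$ and $\kappa I$ for a fixed $\kappa>1$, the samples are independent and $d$ is large. Write the number of samples per mode as $N=d^k$, with $k\ge 25$ and $N\le \exp(d^{1/3})$. The best achievable error on the log-weights is then of order
\[ d/k^3\,. \]
With a density fitted on separate samples, $W_j$ does not estimate the free energy of the mode at this rate: its worst-case bias is at least of order $d/k^2$. The optimal rate is reached by
\begin{equation}\label{eq:weights}
\hat p_j\ \propto\ \exp\big(-W_j-\tfrac12 S_j^2\big)\,,
\end{equation}
where $S_j^2$ is the empirical variance of the numbers whose mean is $W_j$, and $\nu_j$ is a suitable estimator. In particular, higher cumulants cannot improve the rate. Neither can gradients, Hessians or higher derivatives at the samples.

The correction works because it changes the distance in which the density has to be accurate. The bias of $W_j$ is a relative entropy. We prove that the bias left after correction is bounded by a squared Wasserstein distance, which is much less sensitive to the fast oscillations of the energy that cannot be learned from $d^k$ points. This bound holds in every dimension and for every well-conditioned fit $\nu_j$. The particular fit that we use to reach the optimal rate involves an exhaustive search, and we make no claim on computation time.

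\paragraph{Organization of the work.} Section~\ref{sec:method} presents the method and the results. The variance correction is analysed in Section~\ref{sec:ineq}, the density estimator is built in Section~\ref{sec:density}, and the lower bounds are proved in Section~\ref{sec:lower}.

\paragraph{Relation with other methods.} Truncating the cumulant expansion of a free energy at second order goes back to Zwanzig~\cite{Zwanzig} and is common in molecular simulation, see e.g.~\cite{Miao}. It is usually justified by assuming that the energy difference is small or nearly Gaussian. Our contributions are the Wasserstein bound on its error and its minimax optimality, neither of which we have seen in the literature.

If new evaluations of the energy are allowed, a polynomial number of them gives the normalizing constant of a well-conditioned log-concave density to any fixed relative accuracy~\cite{BDM,GLL}. After sampling, by contrast, a polynomial budget leaves a worst-case factor exponential in $d$. The sample size needed for a given proposal and target is characterized in~\cite{CD,BS}; here the reference density must also be learned.

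The closest lower bound is due to Eldan~\cite{Eldan}: for some $\varepsilon>0$, $\exp(d^\varepsilon)$ random points do not determine the volume of a convex body. We follow his strategy of building two random families whose observations are nearly independent and have the same one-point law. In our case the Hessian bounds must be respected, and energies and derivatives must be matched as well. Rates in powers of $\ln d/\ln N$ were obtained by Bizeul and Klartag~\cite{BK} for the regression of Lipschitz functions under log-concave measures, by polynomial approximation. We use instead the spectral comparison theorem of E.~Milman~\cite{Milman}.

\section{The method}\label{sec:method}

\subsection{Prerequisite}

Fix $\kappa>1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

\begin{enumerate}
\item \textbf{Modes.} Let $\cU$ be the set of $U\in\mathcal C^\infty(\R^d)$ with $I\preceq\na^2U\preceq\kappa I$. The free energy and the Gibbs measure of $U$ are
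\[ \cF(U)=-\ln\int_{\R^d}e^{-U}\,,\qquad \mu_U=e^{\cF(U)-U}\,. \]
The target is proportional to $\sum_{j=1}^Ke^{-U_j}$ with $U_j\in\cU$, so that the true weights are $p_j^*\propto e^{-\cF(U_j)}$. We treat one mode at a time and drop the index $j$.

\item \textbf{Input data.} We are given i.i.d.\ samples $X_1,\dots,X_N$ of $\mu_U$ and the energies $U(X_i)$. For the lower bounds, we allow the larger data set
\[ \mathcal D_N=\big(X_i,(\partial^\alpha U(X_i))_{\alpha\in\mathbb N^d}\big)_{1\le i\le N}\,. \]
Nothing else is known about $U\in\cU$.

\item \textbf{Density estimation.} A probability density $\hat\nu$ is computed from the first $n=\lfloor N/2\rfloor$ observations.
\end{enumerate}

\subsection{The corrected weights}

Let $W$ and $S^2$ be the empirical mean and variance of
\[ \omega_i=U(X_i)+\ln\hat\nu(X_i)\,,\qquad n<i\le N\,. \]
Conditionally on $\hat\nu$, each $\omega_i$ has mean $\cF(U)-\KL(\mu_U|\hat\nu)$ and variance $\Var_{\mu_U}(\ln(\hat\nu/\mu_U))$. We estimate $\cF(U)$ by $W+S^2/2$, which gives the weights~\eqref{eq:weights}. The remaining bias is controlled by the following inequality, where $\cW_2$ is the quadratic Wasserstein distance.

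\begin{theorem}\label{thm:ineq}
For all $d\ge1$ and $U,V\in\cU$,
\[ \Big|\KL(\mu_U|\mu_V)-\frac12\Var_{\mu_U}(U-V)\Big|+\Big|\KL(\mu_V|\mu_U)-\frac12\Var_{\mu_U}(U-V)\Big|\le C\,\cW_2^2(\mu_U,\mu_V)\,. \]
\end{theorem}

By Talagrand's inequality~\cite{OV}, $\cW_2^2$ is at most twice either entropy, and it can be much smaller. For instance, if $U=x^2$ and $V=U-(\cos ax+\cos2ax)/(5a^2)$ on $\R$ with $a$ large, the entropies are of order $a^{-4}$, while both sides of the inequality are of order $a^{-6}$.

\begin{theorem}\label{thm:main}
There exist $c,C,d_0>0$, depending only on $\kappa$, such that the following holds for $d\ge d_0$ and $d^{25}\le N\le\exp(d^{1/3})$, with $k=\ln N/\ln d$.
\begin{enumerate}[(i)]
\item There is a density estimator $\hat\nu$, using only $X_1,\dots,X_n$ and $\kappa$, such that for all $U\in\cU$, with probability at least $1-C/d$,
\[ \big|W+\tfrac12S^2-\cF(U)\big|\le Cd/k^3\,. \]
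\item There is $\cF_*\in\R$ with the following property. For any possibly randomized rule guessing the sign of $\cF(U)-\cF_*$ from $\mathcal D_N$, there is $U\in\cU$ with $|\cF(U)-\cF_*|\ge cd/k^3$ for which the rule fails with probability at least $0.49$. Hence, for any estimator $\hat\cF$,
\[ \sup_{U\in\cU}\PP\big(|\hat\cF(\mathcal D_N)-\cF(U)|\ge cd/k^3\big)\ge0.49\,. \]
\item For any density estimator $\hat\nu$ computed from $\mathcal D_n$, there is $U\in\cU$ such that
\[ \E (W)\le\cF(U)-cd/k^2\,. \]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the same range, with $N$ samples per mode and the estimator of (i), the weights~\eqref{eq:weights} satisfy $\max_j|\ln(\hat p_j/p_j^*)|\le Cd/k^3$ with probability at least $1-CK/d$. Conversely, for any procedure, there is a target with two modes, whose weights differ by a factor at least $\exp(cd/k^3)$, on which it fails to identify the heavier mode with probability at least $0.49$.
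\end{corollary}

\begin{proof}
Apply (i) in each mode. For the converse, apply (ii) to the first mode and take for the second a known Gaussian with free energy $\cF_*$.
\end{proof}

\begin{remark}[Total energy]
In practice one records $-\ln\sum_je^{-U_j}$ rather than $U_j$. At the samples of mode $j$, the difference tends to zero as the modes are moved apart, so the upper bound persists for sufficiently distant modes. So does the lower bound. Indeed, the potentials used for (ii) equal a fixed quadratic outside a fixed ball, so the samples of a distant, known second mode carry no information on them.
\end{remark}

\section{Analysis of the variance correction}\label{sec:ineq}

In this section we prove Theorem~\ref{thm:ineq}. We express the entropies through the optimal transport map and the variance through a linear equation, and then compare the two vector fields.

Write $\mu=\mu_U$, $\nu=\mu_V$ and $g=U-V$. Let $\la\cdot,\cdot\ra$ and $\|\cdot\|$ be the scalar product and norm of $L^2(\mu)$, with the Frobenius norm on matrices. For a matrix field $M$ with singular values $s_i(M)$, set $\|M\|_p^p=\int\sum_is_i(M)^p\,\dd\mu$, and let $\|M\|_\infty$ be the essential supremum of its operator norm. The space $H^1$ of vector fields with norm $\|w\|_{H^1}^2=\|w\|^2+\|Dw\|^2$ contains $\mathcal C_c^\infty$ as a dense subspace.

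We use two standard facts on the generator $L=\Delta-\na U\cdot\na$, see~\cite{BGL}. The semigroup $e^{tL}$ does not increase Lipschitz constants, and Bochner's formula reads
\begin{equation}\label{eq:bochner}
\|Lf\|^2=\|\na^2f\|^2+\la\na^2U\,\na f,\na f\ra\,.
\end{equation}

\subsection{Representation of the entropies and of the variance}

\paragraph{Entropies.} Let $T=\mathrm{id}+\xi$ be the Brenier map from $\mu$ to $\nu$, so that $\|\xi\|=\cW_2(\mu,\nu)$. Caffarelli's contraction theorem~\cite{Caf,CP} states that $T$ is $\sqrt\kappa$-Lipschitz when $\na^2U\preceq\kappa I$ and $\na^2V\succeq I$. It also applies to $T^{-1}$. Hence the symmetric matrix $A=D\xi$ satisfies
\[ \kappa^{-1/2}I\preceq I+A\preceq\kappa^{1/2}I\quad\text{a.e.} \]
Set $B=A(I+A)^{-1}$ and $\zeta=\na V\circ T-\na V$. Then $|\zeta|\le\kappa|\xi|$ and $\zeta\cdot\xi\ge|\xi|^2$.

As in~\cite{Cordero}, a change of variables and an integration by parts give
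\begin{align*}
\KL(\nu|\mu)&=\int\big[U\circ T-U-\na U\cdot\xi\big]+\big[\tr A-\ln\det(I+A)\big]\,\dd\mu\,,\\
\KL(\mu|\nu)&=\int\big[V-V\circ T+(\na V\circ T)\cdot\xi\big]+\big[\ln\det(I+A)-\tr B\big]\,\dd\mu\,.
\end{align*}
The first brackets are bounded by $\kappa|\xi|^2/2$. Expanding the second ones in the eigenvalues of $A$, we get
\begin{equation}\label{eq:KL}
\big|\KL(\nu|\mu)-\tfrac12\|A\|^2\big|+\big|\KL(\mu|\nu)-\tfrac12\|A\|^2\big|\le C\big(\|\xi\|^2+\|A\|_3^3\big)\,.
\end{equation}

For $w\in\mathcal C_c^\infty$, integrating by parts $w$ under $\mu$ and $w\circ T^{-1}$ under $\nu$ yields $\la\na U,w\ra=\la I,Dw\ra$ and $\la\na V\circ T,w\ra=\la(I+A)^{-1},Dw\ra$. Subtracting, and using density,
\begin{equation}\label{eq:weakxi}
\la\na g,w\ra=\la\zeta,w\ra+\la B,Dw\ra\,,\qquad w\in H^1\,.
\end{equation}

\paragraph{Variance.} Let $v$ be the gradient of the solution $h$ of $-Lh=g-\mu(g)$. It belongs to $H^1$ by~\eqref{eq:bochner}. Differentiating the equation gives the Helffer--Sj\"ostrand representation~\cite{HS}:
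\[ \la\na g,w\ra=\mathcal E(v,w):=\la Dv,Dw\ra+\la\na^2U\,v,w\ra\quad(w\in H^1)\,,\qquad\Var_\mu(g)=\la\na g,v\ra\,. \]
By~\eqref{eq:weakxi}, $\kappa^{-1/2}\|\xi\|_{H^1}^2\le\la\na g,\xi\ra=\mathcal E(v,\xi)$. The Cauchy--Schwarz inequality for $\mathcal E$ then gives a bound needed in Section~\ref{sec:density}:
\begin{equation}\label{eq:H1}
\|\xi\|_{H^1}^2\le\kappa^2\,\Var_\mu(g)\,.
\end{equation}

Let $\Lambda=1-L$ act on each coordinate and set $u=\Lambda^{-1}\na g$, so that $\la\na g,w\ra=\la u,w\ra+\la Du,Dw\ra$. Then $\mathcal E(v-u,w)=\la(I-\na^2U)u,w\ra$, and the choice $w=v-u$ shows that $\|v\|\le\kappa\|u\|$. Moreover,
\[ \|u\|_{H^1}^2=\la\na g,u\ra=\mathcal E(v,u)=\Var_\mu(g)+\la(\na^2U-I)v,u\ra\,, \]
and thus
\begin{equation}\label{eq:var}
\big|\Var_\mu(g)-\|Du\|^2\big|\le C\|u\|^2\,.
\end{equation}
Finally, \eqref{eq:weakxi} becomes a relation between $u$ and $\xi$:
\begin{equation}\label{eq:link}
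\la B-Du,Dw\ra=\la u-\zeta,w\ra\,,\qquad w\in H^1\,.
\end{equation}

\subsection{An interpolation inequality}

Let $P_t=e^{-t\Lambda}$. For $\tau\in(0,\infty]$, define the high-frequency part of $u$ by
\[ u_\tau=(1-P_\tau)u=\int_0^\tau P_t\na g\,\dd t\,, \]
so that $u_\infty=u$. The next bound is of Gagliardo--Nirenberg type. Cutting the semigroup at a time that depends on the level is a classical device, see~\cite{Ledoux}; applying it to singular values keeps the constant free of the dimension.

\begin{lemma}\label{lem:interp}
For $\tau\in(0,\infty]$, $\|Du_\tau\|_\infty\le\kappa\min(\tau,1)$ and $\|Du_\tau\|_3^3\le\frac32\kappa\|u\|^2$.
\end{lemma}

\begin{proof}
The first bound holds because $P_t\na g$ is $\kappa e^{-t}$-Lipschitz. For $t<\tau$, write $Du_\tau=Du_t+D(P_t-P_\tau)u$. By Weyl's inequality, $s_i(Du_\tau)\le\kappa t+s_i(D(P_t-P_\tau)u)$. Therefore
\[ \int\sum_i\big(s_i(Du_\tau)-\kappa t\big)_+^2\dd\mu\le\|\Lambda^{1/2}(P_t-P_\tau)u\|^2\le\|\Lambda^{1/2}P_tu\|^2\,. \]
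The left-hand side vanishes for $t\ge\tau$. Integrate in $t$, using $s^3=3\kappa\int_0^\infty(s-\kappa t)_+^2\dd t$ and $\int_0^\infty\|\Lambda^{1/2}P_tu\|^2\dd t=\|u\|^2/2$.
\end{proof}

\subsection{Comparison of the two vector fields}

\begin{lemma}\label{lem:key}
$\|u\|+\|A-Du\|\le C\|\xi\|$.
\end{lemma}

\begin{proof}
With $w=\xi-u$, \eqref{eq:link} reads $\|w\|_{H^1}^2=\la A-B,Dw\ra+\la\xi-\zeta,w\ra$. Since $A-B=A^2(I+A)^{-1}$, we obtain
\begin{equation}\label{eq:stepa}
\|\xi-u\|_{H^1}^2\le C\big(\|A\|_4^4+\|\xi\|^2\big)\,.
\end{equation}
To bound $\|A\|_4$, take $\tau\le1/(2\kappa^2)$, $M=Du_\tau$, and now $w=\xi-u_\tau$. As $u=u_\tau+P_\tau u$, \eqref{eq:link} gives
\begin{align*}
\la B-M,A-M\ra&=\la\Lambda P_\tau u,\xi\ra-\la\Lambda P_\tau u,(1-P_\tau)u\ra+\la u_\tau-\zeta,\xi-u_\tau\ra\\
&\le\tau^{-1}\|u\|\|\xi\|+\tfrac14\|\xi-\zeta\|^2\,.
\end{align*}
Here we used that $\Lambda P_\tau(1-P_\tau)$ is a non-negative operator, and that $a\cdot b\le|a+b|^2/4$.

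On the other hand, $B-M=(I+A)^{-1}(A-M-AM)$ and $\|AM\|\le\kappa\tau\|A-M\|+\|M\|_4^2$. By the restriction on $\tau$,
\[ \la B-M,A-M\ra\ge\tfrac12\kappa^{-1/2}\|A-M\|^2-\kappa^{1/2}\|M\|_4^2\|A-M\|\,. \]
Lemma~\ref{lem:interp} gives $\|M\|_4^4\le\kappa\tau\|M\|_3^3\le C\tau\|u\|^2$ and $\|A-M\|_\infty\le C$. Combining these bounds,
\begin{equation}\label{eq:stepb}
\|A\|_4^4\le C\big(\|M\|_4^4+\|A-M\|^2\big)\le C\big(\tau\|u\|^2+\tau^{-1}\|u\|\|\xi\|+\|\xi\|^2\big)\,,
\end{equation}
with $C$ independent of $\tau$. By~\eqref{eq:stepa}, $\|u\|^2$ obeys the same bound. Fixing $\tau$ small in terms of $\kappa$, we absorb the term $\tau\|u\|^2$ and get $\|u\|\le C\|\xi\|$. Inserting this in~\eqref{eq:stepb} and then in~\eqref{eq:stepa} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
By Lemmas~\ref{lem:interp} and~\ref{lem:key},
\[ \|A\|_3^3\le4\|Du\|_3^3+4\|A-Du\|_\infty\|A-Du\|^2\le C\|\xi\|^2\,. \]
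Using~\eqref{eq:link} with $w=\xi$,
\[ \|Du\|^2-\|A\|^2=\|Du-A\|^2+2\la B-A,A\ra+2\la\zeta-u,\xi\ra\,. \]
As $|\la B-A,A\ra|\le C\|A\|_3^3$, each term on the right is at most $C\|\xi\|^2$ in absolute value. The theorem follows from~\eqref{eq:KL} and~\eqref{eq:var}.
\end{proof}

\section{Density estimation in Wasserstein distance}\label{sec:density}

We now prove Theorem~\ref{thm:main}(i). Throughout, $d$ is large and $m=\lfloor k/2\rfloor$, so that $m^3\le d$. Consider the convex set
\[ \cU^0=\{U\in\cU:\ U(0)=0,\ |\na U(0)|\le2\sqrt{\kappa d}\}\,. \]
By the Hessian bounds and Gaussian concentration, every $U\in\cU^0$ satisfies
\begin{equation}\label{eq:moments}
|U(x)|+|\na U(x)|^2\le C(d+|x|^2)\,,\qquad\int e^{c|x|^2/d}\mu_U(\dd x)\le2\,.
\end{equation}

For $V\in\cU$, let $\Pi_V$ be the spectral projector of $-\Delta+\na V\cdot\na$ on $[0,m]$, in $L^2(\mu_V)$. Since $\na^2V\succeq I$, \cite[Theorem 1.1]{Milman} states that each eigenvalue of this operator is at least the corresponding eigenvalue for the standard Gaussian measure. Hence
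\begin{equation}\label{eq:rank}
\operatorname{rank}\Pi_V\le\binom{d+m}{m}\le(d+1)^m\,.
\end{equation}

\subsection{A finite net}

The low-frequency space depends on the measure, which is unknown. We deal with this by a descent in which the space is updated at each step. A second stage, based on~\eqref{eq:H1}, gains one more power of $m$.

\begin{proposition}\label{prop:net}
There is $\cN\subset\cU^0$ with $\ln|\cN|\le(d+1)^{m+7}$ such that, for all $U\in\cU^0$,
\[ \min_{V\in\cN}\cW_2^2(\mu_U,\mu_V)\le Cd/m^3\,. \]
\end{proposition}

\begin{proof}
\emph{Local nets.} Fix $V\in\cU^0$ and take norms in $L^2(\mu_V)$. By~\eqref{eq:bochner} and~\eqref{eq:moments}, every $U\in\cU^0$ satisfies $\|(1-\Pi_V)U\|\le C\sqrt d/m$ and $\|\Pi_VU\|\le Cd$. Cover the ball of radius $Cd$ in the range of $\Pi_V$ by unit balls. By~\eqref{eq:rank}, we obtain an $r$-net $\cN_V\subset\cU^0$ of $\cU^0$ in $L^2(\mu_V)$, with $r=C\sqrt d/m\ge1$ and $\ln|\cN_V|\le(d+1)^{m+1}$.

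\emph{Descent.} Let $U,V\in\cU^0$ satisfy $\Var_{\mu_V}(U-V)>4r^2$, and pick $\tilde U\in\cN_V$ within distance $r$ of $U$. Set $V_t=V+t(\tilde U-V)\in\cU^0$ and $J(t)=\KL(\mu_{V_t}|\mu_U)$ for $t\in[0,1]$. Then
\[ J'(t)=-\mathrm{Cov}_{\mu_{V_t}}(\tilde U-V,\,U-V_t)\,. \]
The Cauchy--Schwarz inequality gives $J'(0)\le-2r^2$, and~\eqref{eq:moments} gives $|J''|\le Cd^3$. Thus $J(d^{-4})\le J(0)-d^{-4}$.

For $V=|x|^2/2$, the log-Sobolev inequality gives $\KL(\mu_V|\mu_U)\le Cd$. Starting from there, at most $Cd^5$ such steps therefore lead to a potential $V$ with
\begin{equation}\label{eq:cell}
\Var_{\mu_V}(U-V)\le4r^2\,.
\end{equation}
Let $\cN'$ be the set of all potentials reachable from $|x|^2/2$ in at most $Cd^5$ moves of the form $V\mapsto V+d^{-4}(\tilde U-V)$ with $\tilde U\in\cN_V$. It does not depend on $U$, and $\ln|\cN'|\le Cd^5(d+1)^{m+1}$.

\emph{Refinement.} Fix $V\in\cN'$. For $U\in\cU^0$ satisfying~\eqref{eq:cell}, let $\mathrm{id}+\xi_U$ be the Brenier map from $\mu_V$ to $\mu_U$. By~\eqref{eq:H1}, $\|\xi_U\|^2_{H^1(\mu_V)}\le Cd/m^2$, and so
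\[ \|(1-\Pi_V)\xi_U\|^2\le Cd/m^3\,. \]
The projection $\Pi_V\xi_U$ lies in a ball of radius $C\sqrt d$ and dimension at most $d(d+1)^m$, which we cover by unit balls. Since $\cW_2(\mu_U,\mu_{U'})\le\|\xi_U-\xi_{U'}\|$, it suffices to keep one potential $U$ for each unit ball that is hit, and for each $V\in\cN'$.
\end{proof}

\subsection{Selection in the net}

We use a minimum distance estimator in the spirit of~\cite{Yatracos}, with transport potentials as test functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $\E|\na U(X_1)|^2=\E\,\Delta U(X_1)\le\kappa d$, and $|\na U(X_1)|$ has variance at most $\kappa^2$ by the Poincar\'e inequality. So $U(X_1+\cdot)-U(X_1)\in\cU^0$ with probability at least $1-\kappa/d$. Adding a constant to $U$ shifts $W$ and $\cF(U)$ equally. Conditioning on $X_1$ and taking it as the origin, we may thus assume that $U\in\cU^0$.

For $V,V'\in\cN$, write $\varrho(V,V')=\cW_2(\mu_V,\mu_{V'})$, and let $\mathrm{id}+\na\varphi_{VV'}$ be the Brenier map from $\mu_V$ to $\mu_{V'}$, with $\varphi_{VV'}(0)=0$. Since $-I\preceq\na^2\varphi_{VV'}\preceq\sqrt\kappa I$,
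\begin{equation}\label{eq:separate}
\mu_{V'}(\varphi_{VV'})-\mu_V(\varphi_{VV'})\ge\tfrac12\varrho(V,V')^2\,.
\end{equation}
The same Hessian bound shows that $\na\varphi_{VV'}$ has norm at most $C\varrho(V,V')$ in both $L^2(\mu_V)$ and $L^2(\mu_{V'})$, and, with~\eqref{eq:moments}, that $|\varphi_{VV'}(x)|\le C(d+|x|^2)$.

Let $\mu_n$ be the empirical measure of $X_2,\dots,X_n$. Define $\hat\nu=\mu_{\hat V}$, where $\hat V$ minimizes over $\cN$ the score
\[ s(V)=\max_{V'\in\cN}\ \max_{\varphi\in\{\varphi_{VV'},\varphi_{V'V}\}}\Big(|\mu_n(\varphi)-\mu_V(\varphi)|-\tfrac18\varrho(V,V')^2\Big)\,. \]
By Bernstein's inequality, $|\mu_n(\varphi)-\mu_U(\varphi)|\le1$ for all these test functions, except with probability $2|\cN|^2\exp(-cn/d^2)$. This is less than $1/d$, because $k\ge25$ implies $n\ge(d+1)^{m+10}$.

Let $V^*\in\cN$ satisfy $\cW_2(\mu_U,\mu_{V^*})\le\rho$, where $\rho^2=Cd/m^3\ge1$. For the test functions appearing in $s(V^*)$, a Taylor expansion along the optimal coupling gives
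\[ |\mu_U(\varphi)-\mu_{V^*}(\varphi)|\le C\rho\,\varrho(V^*,V')+C\rho^2\,. \]
Hence $s(\hat V)\le s(V^*)\le C\rho^2$. By~\eqref{eq:separate},
\[ \tfrac12\varrho(\hat V,V^*)^2\le s(\hat V)+s(V^*)+\tfrac14\varrho(\hat V,V^*)^2\,, \]
so that $\cW_2^2(\mu_U,\hat\nu)\le Cd/k^3$.

Finally, the $\omega_i$ have centered fourth moment at most $Cd^4$ by~\eqref{eq:moments}. Except with probability $Cd^4/N$, $W$ and $S^2$ are therefore within $1$ of $\cF(U)-\KL(\mu_U|\hat\nu)$ and $\Var_{\mu_U}(U-\hat V)$, respectively. Theorem~\ref{thm:ineq} concludes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, until the final proofs, $c$ and $C$ are absolute constants. The parameter $\varepsilon>0$ is small in terms of $\kappa$ only, and $o(1)$ refers to $d\to\infty$, uniformly in $N$. Set
\[ \ell=\lceil20k\rceil\,,\qquad\sigma=\frac{\varepsilon\sqrt d}{\ell}\,,\qquad\delta=\frac\varepsilon\ell\,,\qquad\lambda=\min\Big(2,\frac{1+\kappa}2\Big)\,. \]
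The range of $N$ implies
\begin{equation}\label{eq:params}
d^{-\ell/4}\le N^{-5}\,,\qquad c\varepsilon^2(\ln d)^2\ln N\le\sigma^2\le\varepsilon^2d\,.
\end{equation}
Let $\gamma$ and $\cF_\gamma$ be the Gibbs measure and the free energy of $\lambda|x|^2/2$, and let $\gamma_p$ be the standard Gaussian measure on $\R^p$.

\subsection{Random potentials and their one-point law}

Call \emph{standard $j$-form} a random polynomial $v\mapsto\la G,v^{\otimes j}\ra$, where the tensor $G$ has i.i.d.\ standard Gaussian entries. On the sphere, this is the pure spin glass Hamiltonian of~\cite{CS}. Let $\Gamma=\mathrm{diag}(I_3,2I_3,3I_3)$. Let $H=(H_1,\dots,H_9)$ consist of independent standard forms on $\R^d$ of degrees $\ell_i=\ell\,\Gamma_{ii}$, and denote by $J$ the vector of all their coefficients.

A smooth function $F:\R^9\to\R$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
|F(0)|\le C_0\sigma^2\,,\qquad|\na F|\le C_0\sigma\,,\qquad|\na^2F|\le C_0\delta\,,
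\end{equation}
where $C_0\ge1$ is an absolute constant, fixed by Proposition~\ref{prop:pair} below. With $\hat x=x/|x|$, we set
\[ f(x)=F(H(\hat x))\,,\qquad U_J=\frac\lambda2|x|^2-f\,,\qquad z_F=\int e^F\dd\gamma_9\,,\qquad\pi_F=\frac{e^F}{z_F}\gamma_9\,. \]

For unit vectors $x,y$ and $v=y-(x\cdot y)x$, rotation invariance gives
\begin{equation}\label{eq:expand}
H_i(y)=\sum_{j=0}^{\ell_i}\binom{\ell_i}{j}^{1/2}(x\cdot y)^{\ell_i-j}G_{i,j}(v)\,,
\end{equation}
where, for fixed $x$, the $G_{i,j}$ are independent standard $j$-forms on $x^\perp$. Writing $h=H(x)$ and $\theta=\na F(h)$, we get, as $y\to x$,
\begin{multline}\label{eq:jet}
F(H(y))=F(h)+\sum_i\theta_i\sqrt{\ell_i}\,G_{i,1}(v)+\sum_i\theta_i\binom{\ell_i}2^{1/2}G_{i,2}(v)-\frac\ell2(\Gamma\theta\cdot h)|v|^2\\
+\frac12\sum_{i,i'}\partial_{ii'}F(h)\sqrt{\ell_i\ell_{i'}}\,G_{i,1}(v)G_{i',1}(v)+O(|v|^3)\,.
\end{multline}

For $\eta>0$, we define a law $\Q_F^\eta$ for one observation as follows. Draw $Y\sim\gamma$ and then, independently, $h\sim\pi_F$ and standard forms $G_{i,1},G_{i,2}$ on $Y^\perp$. Through~\eqref{eq:jet}, they determine a second-order Taylor polynomial $P$ for $U_J$ at $Y$. Draw $X$ uniformly in the cube of the grid $\eta\mathbb Z^d$ that contains $Y$, and return $X$ together with all the derivatives of $P$ at $X$.

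We first build two functions $F$ with nearly the same $\Q_F^\eta$ but different $z_F$. We then show that $(\Q_F^\eta)^{\otimes N}$ is close to a mixture of laws of $\mathcal D_N$.

\subsection{Two functions with the same one-point law}

\begin{proposition}\label{prop:pair}
There are absolute constants $c_0,C_0>0$ and admissible functions $F_0,F_1$ such that, for all $\eta>0$,
\[ \big|\ln(z_{F_1}/z_{F_0})-c_0\delta\sigma^2\big|+\|\Q^\eta_{F_1}-\Q^\eta_{F_0}\|_{TV}\le Ce^{-c\sigma^2}\,. \]
\end{proposition}

The energies are matched by a change of variable in one coordinate. We then let the direction of this coordinate turn in $\R^9$, in such a way that the derivatives do not reveal the change.

\begin{proof}
\emph{Step 1: the energies.} Let $D=c_0\delta\sigma^2$ and $\mathcal I=[\sigma/2,3\sigma/2]$. Set $T_0=\mathrm{id}$ and define $T_1$ by
\[ \gamma_1([T_1(q),\infty))=e^{-D}\gamma_1([q,\infty))\,. \]
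Let $M_0(q)=\sigma q+\delta q^2/2$ and $M_1=M_0\circ T_1$. For $a\in\{0,1\}$, the change of variable $t=T_a(q)$ gives
\begin{equation}\label{eq:1d}
e^{M_a(q)}\gamma_1(\dd q)=e^{aD}\,e^{M_0(t)}\gamma_1(\dd t)\,.
\end{equation}
The map $T_1$ is the flow at time $D$ of the Mills ratio $q\mapsto\int_0^\infty e^{-qs-s^2/2}\dd s$, whose $j$th derivative is bounded by $j!/q^{j+1}$. In the variable $q/\sigma\ge1/2$, it is thus the flow at time $c_0\delta$ of a positive field with bounded derivatives. Consequently, on $\mathcal I$ and for $0\le j\le3$,
\[ |(T_1-T_0)^{(j)}|\le Cc_0\delta\sigma^{1-j}\,,\qquad|(M_1-M_0)^{(j)}|\le Cc_0\delta\sigma^{2-j}\,. \]
Fix $a$ and write $M=M_a$. On $\mathcal I$,
\begin{equation}\label{eq:M}
|M'-\sigma|\le C\delta\sigma\,,\qquad|M''-\delta|\le Cc_0\delta\,,\qquad|M'''|\le Cc_0\delta/\sigma\,.
\end{equation}

\emph{Step 2: a curve of gradients.} For $c_0$ and $\varepsilon$ small, we construct smooth curves $\theta,e:\mathcal I\to(\R^3)^3$ such that
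\begin{equation}\label{eq:curve}
\begin{gathered}
\theta'=M''e\,,\qquad|e|=1\,,\qquad M''\,e\cdot\Gamma e=2\delta\,,\qquad|e'|=1/(100\sigma)\,,\\
|\theta|^2=(M')^2+299\sigma^2\,,\qquad\theta\cdot\Gamma\theta=600\sigma^2\,,\qquad|\Gamma\theta|^2=1400\sigma^2\,.
\end{gathered}
\end{equation}
Let $\alpha=(3,-3,1)$, so that $\sum\alpha_j=1$ and $\sum j\alpha_j=\sum j^2\alpha_j=0$. For $j=1,2,3$, define $a_j$ and positive $r_j,b_j$ by
\[ r_j^2=100\sigma^2+\alpha_j\big((M')^2-\sigma^2\big)\,,\qquad a_j=\frac{\alpha_jM'}{r_j}\,,\qquad a_j^2+b_j^2=\frac13+(j-2)\Big(\frac\delta{M''}-1\Big)\,. \]
By~\eqref{eq:M}, $a_j^2\le1/10$ and $b_j^2\ge1/5$. Set $v_j=b_jM''/r_j$. Given a smooth function $\vartheta$, let $(\mathbf n_j,\mathbf t_j)$ be an orthonormal pair in $\R^3$ solving
\[ \mathbf n_j'=v_j\mathbf t_j\,,\qquad\mathbf t_j'=-v_j\mathbf n_j+\vartheta\,\mathbf n_j\times\mathbf t_j\,. \]
Then $\theta=(r_j\mathbf n_j)_j$ and $e=(a_j\mathbf n_j+b_j\mathbf t_j)_j$ satisfy all of~\eqref{eq:curve}, except possibly the condition on $|e'|$. Moreover,
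\[ |e'|^2=\sum_j\big[(a_j'-b_jv_j)^2+(b_j'+a_jv_j)^2\big]+\vartheta^2\sum_jb_j^2\,. \]
The first sum does not depend on $\vartheta$ and, by~\eqref{eq:M}, is at most $C(c_0+\delta)^2/\sigma^2<1/(100\sigma)^2$. The last condition is therefore met by a smooth choice of $\vartheta$.

Differentiating twice the identities for $|\theta|^2$ and $\theta\cdot\Gamma\theta$ gives
\[ \theta\cdot e=M'\,,\qquad\theta\cdot e'=0\,,\qquad\Gamma\theta\cdot e=0\,,\qquad\Gamma\theta\cdot e'=-2\delta\,. \]
Set $\beta=\theta-M'e$, so that $\beta'=-M'e'$. The vectors $\beta,\Gamma\theta,e'$ lie in $e^\perp$, and their Gram matrix depends neither on $q$ nor on $a$. We can thus identify each $e(q)^\perp$ isometrically with $\R^8$, measurably in $q$, so that they become three fixed vectors $y_1,y_2,y_3$, the same for both values of $a$.

\emph{Step 3: the function.} Let $\theta_*=\theta(\sigma)$, and let $\mathcal B_s$ be the ball of center $\theta_*$ and radius $s\sigma$. For $h\in\mathcal B_{1/4}$ we have $|h|\le18\sigma$. The map $q\mapsto e(q)\cdot h$ is then $0.18$-Lipschitz, and its value at $\sigma$ is within $\sigma/4+C\delta\sigma$ of $\sigma$. It has a unique fixed point $q(h)$, which is interior to $\mathcal I$ and smooth in $h$, with $\na q=e/(1-e'\cdot h)$. The function $\hat F(h)=M(q(h))+\beta(q(h))\cdot h$ satisfies
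\begin{equation}\label{eq:derF}
\na\hat F=\theta(q)\,,\qquad\na^2\hat F=\frac{M''(q)}{1-e'(q)\cdot h}\,e(q)e(q)^T\,.
\end{equation}
Let $\bar F(h)=\hat F(\theta_*)+\theta_*\cdot(h-\theta_*)$. For $j\le2$, the derivatives of order $j$ of $\hat F-\bar F$ are bounded by $C\delta\sigma^{2-j}$. Take a cutoff $\chi$ at scale $\sigma$, equal to $1$ on $\mathcal B_{1/5}$ and supported inside $\mathcal B_{1/4}$, and define $F_a=\bar F+\chi(\hat F-\bar F)$. This function satisfies~\eqref{eq:adm} for an absolute $C_0$. The density of $\pi_{F_a}$ is at most $e^{C\delta\sigma^2}$ times that of the Gaussian law with mean $\theta_*$ and covariance $I$. Hence
\begin{equation}\label{eq:conc}
\pi_{F_a}(\mathcal B_{1/30})\ge1-Ce^{-c\sigma^2}\,.
\end{equation}

\emph{Step 4: the laws.} Parametrize $h=qe(q)+y$, with $y\in e(q)^\perp\simeq\R^8$, by $t=T_a(q)$ and $y$. Since $h-\theta(q)=(q-M'(q))e+(y-y_1)$, we have
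\[ |h-\theta_*|=|(t-\sigma,\,y-y_1)|+O(\delta\sigma)\,. \]
The region $|(t-\sigma,y-y_1)|\le\sigma/10$ therefore parametrizes, one-to-one, a set $\mathcal R_a$ with $\mathcal B_{1/30}\subset\mathcal R_a\subset\mathcal B_{1/5}$. On this set, the coarea formula and~\eqref{eq:1d} give
\[ e^{F_a(h)}\gamma_9(\dd h)=e^{aD}\,e^{M_0(t)+y_1\cdot y}\,(1-y_3\cdot y)\,\gamma_1(\dd t)\gamma_8(\dd y)\,. \]
With~\eqref{eq:conc}, this proves the estimate on $z_{F_1}/z_{F_0}$. It also shows that the law of $(t,y)$ under $\pi_{F_a}(\cdot\,|\,\mathcal R_a)$ does not depend on $a$.

Now fix $h\in\mathcal R_a$. Since $\Gamma\theta\cdot e=0$, the linear forms $\sum_i\theta_i\sqrt{\ell_i}G_{i,1}$ and $\sum_ie_i\sqrt{\ell_i}G_{i,1}$ are independent. By~\eqref{eq:curve} and~\eqref{eq:derF}, the polynomial in~\eqref{eq:jet} equals
\[ M_0(t)+y_1\cdot y+\sigma\sqrt{600\ell}\,G(v)+\sigma\sqrt{700\ell^2-300\ell}\,\bar G(v)-\frac\ell2(y_2\cdot y)|v|^2+\frac{\ell\delta\,\tilde G(v)^2}{1-y_3\cdot y}\,, \]
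where $G,\tilde G,\bar G$ are independent standard forms of degrees $1,1,2$. This expression does not involve $a$. The total variation bound follows from~\eqref{eq:conc}.
\end{proof}

\subsection{From the one-point law to convex potentials}

\begin{proposition}\label{prop:transfer}
Let $F$ be admissible, and let $\eta$ be small enough in terms of $F,d,N,\kappa$. For any measurable function $\psi$ of the data with values in $[0,1]$, there is $U\in\cU$, equal to $\lambda|x|^2/2$ for $|x|\ge5\sqrt d$, such that
\[ \cF(U)=\cF_\gamma-\ln z_F+o(1)\,,\qquad\E_U\,\psi(\mathcal D_N)\ge\int\psi\,\dd(\Q_F^\eta)^{\otimes N}-o(1)\,. \]
The $o(1)$ terms are uniform in $F$ and $\psi$.
\end{proposition}

We use Wells' extension theorem~\cite{Wells} in the following form. Let $E\subset\R^d$ be closed, and suppose that $f:\R^d\to\R$ satisfies
\begin{equation}\label{eq:wells}
|f(y)-f(x)-\na f(x)\cdot(y-x)|\le\tfrac b2|y-x|^2\,,\qquad x\in E\,,\ y\in\R^d\,.
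\end{equation}
Then $f_{|E}$ extends to a function on $\R^d$ with $b$-Lipschitz gradient. Indeed, Wells' condition says that the lower paraboloid at any point of $E$ lies below the upper paraboloid at any other, and here $f$ lies between them.

\begin{proof}
\emph{Step 1: decorrelation.} Let $Z_J=\int e^f\dd\gamma$ and $\mu_J=e^f\gamma/Z_J$, so that $\E Z_J=z_F$. The correlation of $H_i(\hat x)$ and $H_i(\hat y)$ is $\rho^{\ell_i}$, where $\rho=\hat x\cdot\hat y$. Multiply these correlations by $s\in[0,1]$. By Gaussian integration by parts and~\eqref{eq:adm}, the logarithmic derivative in $s$ of $\E e^{f(x)+f(y)}$ is at most $C\sigma^2|\rho|^\ell$. Hence
\[ \E\,e^{f(x)+f(y)}\le z_F^2\exp(C\sigma^2|\rho|^\ell)\,. \]
Under $\gamma^{\otimes2}$, $|\rho|$ exceeds $s$ with probability at most $2e^{-ds^2/2}$. Since $\sigma^2|\rho|^\ell\le\varepsilon^2d\rho^2$, the Cauchy--Schwarz inequality gives
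\begin{equation}\label{eq:overlap}
\int_{|\rho|>d^{-1/4}}\E\,e^{f(x)+f(y)}\,\dd\gamma^{\otimes2}\le Cz_F^2\,e^{-\sqrt d/4}\,.
\end{equation}
Using~\eqref{eq:params} on the complement, we get $\Var(Z_J/z_F)\le N^{-4}$. So the event $\mathcal G=\{|Z_J/z_F-1|\le N^{-3/2}\}$ has probability $1-o(1)$.

Given $J$, draw $Y_1,\dots,Y_N$ independently from $\mu_J$. Let $\Xi(x)$ be the vector of the normalized coefficients of the polynomials $G_{i,0},G_{i,1},G_{i,2}$ at $\hat x$, in a measurably chosen orthonormal basis of $x^\perp$. For fixed $x$, it is a standard Gaussian vector of dimension at most $9d^2$. Let $\mathcal A$ be the event that $|\hat Y_i\cdot\hat Y_{i'}|\le d^{-1/4}$ for all $i\ne i'$ and that $\sum_i|\Xi(Y_i)|^2\le N^2$. Integration by parts and~\eqref{eq:adm} give $\int|h|^2\dd\pi_F\le C\sigma^2$, so that $\E(\mathbf 1_{\mathcal G}|\Xi(Y_1)|^2)\le Cd^2$. With~\eqref{eq:overlap} and a union bound, this shows that $\mathcal G\cap\mathcal A$ has probability $1-o(1)$.

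Each coordinate of $\Xi(x)$ is the scalar product of the tensor of some $H_i$ with a symmetrized product of $\ell_i$ unit vectors, multiplied by at most $C\ell$. All but at most two of these vectors equal $\hat x$. For fixed points $x_1,\dots,x_N$ with overlaps at most $d^{-1/4}$, the cross-covariances are thus at most $C\ell^2d^{-(\ell-4)/4}$. By~\eqref{eq:params}, the covariance matrix of $(\Xi(x_i))_{i\le N}$ is within $N^{-3}$ of the identity in operator norm. On the ball of radius $N$, its density is then at most $1+o(1)$ times the standard Gaussian one.

The joint law of $J$ and the $Y_i$ has density $Z_J^{-N}\prod_ie^{f(Y_i)}$ with respect to $\mathrm{Law}(J)\otimes\gamma^{\otimes N}$, and $Z_J^{-N}=(1+o(1))z_F^{-N}$ on $\mathcal G$. Restricted to $\mathcal G\cap\mathcal A$, the law of $(Y_i,\Xi(Y_i))_{i\le N}$ is therefore at most $1+o(1)$ times the product law in which $Y_i\sim\gamma$, $h_i\sim\pi_F$ and the other coefficients are standard. So the two laws are within $o(1)$ in total variation.

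Let $P_i$ be the second-order Taylor polynomial of $U_J$ at $Y_i$, and let $X_i'$ be uniform in the grid cube containing $Y_i$. Denote by $\mathcal D'$ the list of the $X_i'$ and of the derivatives of $P_i$ at $X_i'$. We have proved that
\begin{equation}\label{eq:ideal}
\|\mathrm{Law}(\mathcal D')-(\Q_F^\eta)^{\otimes N}\|_{TV}=o(1)\,.
\end{equation}

\emph{Step 2: good directions.} Call a unit vector $x$ \emph{good} if
\begin{equation}\label{eq:good}
|H(x)|<C\sqrt d\,,\quad|DH(x)|<C\sqrt{\ell d}\,,\quad\sup_{|y|=1,\,y\ne x}\frac{|H(y)-H(x)-DH(x)y|}{|y-x|^2}<C\ell\sqrt d\,,
\end{equation}
where $DH$ is the tangential differential. The left-hand sides are continuous in $x$, so good directions form an open set. Let us check that, for $C$ large, a given $x$ is good with probability at least $1-Ce^{-d}$.

Let $\|G_{i,j}\|$ be the supremum of $|G_{i,j}|$ on the unit sphere. By Bernstein's inequality for trigonometric polynomials, it is at most twice the maximum over a geodesic $1/(2j)$-net, which can be taken of size $(Cj)^d$. By a union bound, with probability at least $1-Ce^{-d}$, we have $\|G_{i,j}\|\le C\sqrt{d\ln(j+2)}$ for all $i$ and all $j\ge0$. This gives the first two conditions.

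For the third, set $s=|y-x|\ge|v|$. The $j$th term of~\eqref{eq:expand} is bounded by $\sqrt{p_j}\|G_{i,j}\|$, where $(p_j)$ is the binomial law with parameters $\ell_i$ and $|v|^2$. We have
\[ \sum_{j\ge2}\sqrt{p_j\ln(j+2)}\le\Big(\sum_jj(j-1)p_j\Big)^{1/2}\Big(\sum_{j\ge2}\frac{\ln(j+2)}{j(j-1)}\Big)^{1/2}\le C\ell s^2\,. \]
The terms $j=0,1$ also contribute at most $C\ell\sqrt d\,s^2$ to the remainder, because $|1-(x\cdot y)^p|\le\min(2,ps^2/2)\le\sqrt p\,s$ for every integer $p\ge0$.

\emph{Step 3: extension.} Let $x$ be good, $\phi=F\circ H$ on the sphere, and $s=|y-x|$. The increment $w=H(y)-H(x)$ satisfies $|w|\le C\sqrt d(\sqrt\ell s+\ell s^2)$. The first-order Taylor remainder of $F$ is at most $C\min(\delta|w|^2,\sigma|w|)$. Use the first bound if $\ell s^2\le1$ and the second otherwise. Since $\delta\ell d=\sigma\ell\sqrt d=\varepsilon d$, we get
\[ |\phi(y)-\phi(x)-\na\phi(x)\cdot y|\le C\varepsilon d\,s^2\,,\qquad|\na\phi(x)|+\sup|\phi|\le C\varepsilon d\,. \]

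Let $O$ be the open set of points with $\sqrt d/2<|x|<2\sqrt d$ and $\hat x$ good. By Markov's inequality, $\gamma(O^c)\le e^{-cd}$ with probability $1-o(1)$, and we assume this from now on. The function $f\mathbf 1_{\{0<|x|\le3\sqrt d\}}$ satisfies~\eqref{eq:wells} on $E=\overline O\cup\{|x|\ge4\sqrt d\}$ with $b=C\varepsilon$. For $|y-x|\ge\sqrt d/4$, this follows from the bounds on $\phi$ and $\na\phi$. For closer points, it follows from the last display, since the first two derivatives of $y\mapsto\hat y$ are bounded there by $C/\sqrt d$ and $C/d$.

Let $\tilde f$ be the extension. It has a $C\varepsilon$-Lipschitz gradient, equals $f$ on $O$ and vanishes for $|x|\ge4\sqrt d$. In particular $|\tilde f|\le C\varepsilon d$. For $\varepsilon$ small, the set $O^c$ thus carries a fraction at most $e^{-cd}$ of both $e^f\gamma$ and $e^{\tilde f}\gamma$. Hence $\tilde U=\lambda|x|^2/2-\tilde f$ satisfies
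\begin{equation}\label{eq:tilde}
\|\mu_{\tilde U}-\mu_J\|_{TV}+\mu_J(O^c)=o(1/N)\,,\qquad\cF(\tilde U)=\cF_\gamma-\ln Z_J+o(1)\,.
\end{equation}
We also take $\varepsilon$ small enough that $[\lambda-C\varepsilon,\lambda+C\varepsilon]\subset(1,\kappa)$.

\emph{Step 4: smoothing.} Here $d$ and $N$ are fixed. Choose $R$ large and $r$ small such that, outside an event of probability $o(1)$, $|J|\le R$ and the set $O_r=\{x:\mathrm{dist}(x,O^c)>r\}$ has $\mu_J$-measure $1-o(1/N)$. The estimates below, as $\eta\to0$, are uniform over these $J$.

Let $U_\eta$ be obtained from $\tilde U$ by mollifying $\tilde f$ at scale $\eta^3$. For each grid cube $Q$ meeting $O_r$, draw an independent uniform point $Y_Q\in Q$, and let $P_Q$ be the second-order Taylor polynomial of $U_J$ at $Y_Q$. Let $\chi_Q$ be a smooth cutoff supported inside $Q$, equal to $1$ at distance more than $\eta^{5/4}$ from $\partial Q$. Set
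\[ U=U_\eta+\sum_Q\chi_Q\,(P_Q-U_\eta)\,. \]
For $j\le2$, the derivatives of order $j$ of $P_Q-U_\eta$ on $Q$ are $O(\eta^{3-j})$, and those of $\chi_Q$ are $O(\eta^{-5j/4})$. The sum is therefore $O(\eta^{1/2})$ in $\mathcal C^2$. It follows that $U\in\cU$ for small $\eta$, that $U=\lambda|x|^2/2$ for $|x|\ge5\sqrt d$, and that $U\to\tilde U$ uniformly. On $\mathcal G$, \eqref{eq:tilde} gives the announced value of $\cF(U)$.

For $\eta$ small, both $\mu_U$ and $\mu_J$ are within $o(1/N)$ in total variation of the measure obtained by averaging $\mu_J$ on each cube. Draw the $X_i$ from this last measure. With probability $1-o(1)$, they fall in distinct cubes $Q_i$, at points near which $U=P_{Q_i}$. Given the cubes, the points $X_i$ and $Y_{Q_i}$ are independent and uniform, as are $X_i'$ and $Y_i$ when the $Y_i$ are drawn from the averaged measure. So the law of $\mathcal D_N$, averaged over $(Y_Q)$, is within $o(1)$ of the law of $\mathcal D'$ given $J$.

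By~\eqref{eq:ideal}, some $J$ outside all the exceptional events satisfies $\E(\psi(\mathcal D')|J)\ge\int\psi\,\dd(\Q_F^\eta)^{\otimes N}-o(1)$. For this $J$, some value of $(Y_Q)$ gives the required potential.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $F_0,F_1$ from Proposition~\ref{prop:pair}, and $\eta$ small enough for both. By~\eqref{eq:params}, $Ne^{-c\sigma^2}=o(1)$, so the two laws $(\Q^\eta_{F_a})^{\otimes N}$ are within $o(1)$ in total variation. Set $\cF_*=\cF_\gamma-\frac12\ln(z_{F_0}z_{F_1})$. The numbers $\cF_\gamma-\ln z_{F_a}$ lie on either side of $\cF_*$, at distance
\[ \tfrac12c_0\delta\sigma^2+o(1)=\frac{c_0\varepsilon^3d}{2\ell^3}+o(1)\,, \]
which is of order $d/k^3$. For one of the two values of $a$, a given rule names the wrong side with probability at least $1/2-o(1)$ under $(\Q^\eta_{F_a})^{\otimes N}$. Apply Proposition~\ref{prop:transfer} to $F_a$, with $\psi$ the probability of this answer given the data.
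\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $F(h)=\sigma h_1$, for which $\ln z_F=\sigma^2/2$. Under $(\Q_F^\eta)^{\otimes N}$ with $\eta$ small, $X_N$ is independent of $\hat\nu$, its law is within $o(1)$ of $\gamma$, and
\[ \omega_N=\cF_\gamma-F(h)+\ln(\hat\nu/\gamma)(X_N)+o(1) \]
in probability, where $F(h)$ is Gaussian with mean and variance $\sigma^2$. By Markov's inequality, the logarithm is at most $\sigma^2/8$ with probability $1-o(1)$. Hence $\omega_N\le\cF_\gamma-\ln z_F-\sigma^2/4$ with probability $1-o(1)$.

By Proposition~\ref{prop:transfer}, there is $U\in\cU$ for which $\cF(U)-\omega_N\ge\sigma^2/5$ with probability at least $1/2$. The negative part of $\cF(U)-\omega_N=\ln(\mu_U/\hat\nu)(X_N)$ has expectation at most $1$. Therefore $\cF(U)-\E(W)\ge\sigma^2/10-1$, which is of order $d/k^2$.
\end{proof}

\section{Conclusion}

For separated, well-conditioned log-concave modes and $N=d^k$ independent samples in the range of Theorem~\ref{thm:main}, the best error on the log-weights is of order $d/k^3$. Reaching it takes one extra term in the variational formula, computed from numbers that the formula already uses. With this term, the density fit only has to be well-conditioned and accurate in Wasserstein distance. The error nevertheless remains proportional to $d$ for every polynomial budget. Accurate weights in high dimension thus require new evaluations of the energy or additional structure, such as the collective variables considered in~\cite{Mon}.

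We have not addressed whether the rate can be reached in time polynomial in $N$, nor its sharp dependence on $\kappa$. Our lower bound also concerns independent samples only, and does not cover the information carried by the successive states of a Markov chain.

\end{document}
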